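# Sharp Round Thresholds for Reconstructing Generic Quadratic Objectives from Gradient Tracking with Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the reconstruction attack of Maithripala, Qiu, and Lin extends from one local update per round to $\tau$ local updates. We consider connected networks, dimension $d\ge3$, $L$-smooth strongly convex objectives, and stepsizes below $1/L$. For general objectives and $\tau\ge2$, even the infinite transcript need not determine the local gradient trajectory. For almost every quadratic instance, we compute the exact dimension of the set of quadratic objectives that an eavesdropper cannot exclude after each noise-free round. This set is infinite before round
$$r_\star=\max\Big\{\Big\lceil\tfrac{d+1}{\tau+1}\Big\rceil,\ d+1-\Big\lfloor\sqrt{d(d+1)/2}\Big\rfloor\Big\},$$
finite at that round, and a single point one round later. As $d\to\infty$, local updates therefore speed up reconstruction by the factor $\min\{\tau+1,\,2+\sqrt2\}$. To within one round, the same threshold governs Laplace-perturbed messages as the noise level tends to zero. The results concern information and make no claim about computational cost.

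## I. Introduction

Gradient tracking lets networked agents minimize the average of their objectives by exchanging two vectors per round, a primal state and a tracking variable [2], [3]. Local updates between the rounds can reduce the communication needed for a given accuracy [4]. They also affect privacy in two opposite ways. Most iterates are never transmitted, but each transmitted vector depends on more gradient evaluations.

Maithripala, Qiu, and Lin [1, Theorem 1] proved that one local update hides nothing, since an eavesdropper can recover every state and every local gradient. They used this result to motivate a differentially private algorithm with state and direction perturbations, in the line of [5]. Their attack solves for two gradients from two transmitted vectors. With more local updates, the gradients outnumber the messages. It is then unclear whether reconstruction is possible, and whether it becomes faster or slower.

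The closest other results concern federated averaging for least squares. There, on the order of $d$ observed exchanges reveal a client's local minimizer, for any number of local steps [6], [7]. Linear reconstruction attacks on gossip methods are developed in [8], and mutual-information bounds on leakage before exact recovery are studied in [9].

In federated averaging, a round reveals one product with a fixed function of the local Hessian. In gradient tracking, as we show, a round reveals products with two different functions of the Hessian. For $\tau\ge2$ this gives a coupled nonlinear system, which determines a generic objective much earlier than either half does alone. We know of no earlier sharp threshold for this problem.

The contributions are the following.

1. We construct an example showing that [1, Theorem 1] fails for general objectives whenever $\tau\ge2$ (Theorem 1).
2. For almost every quadratic instance, we prove that reconstruction needs more than $(d+1)/(2+\sqrt2)$ rounds, however many local updates are used (Theorem 2).
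3. We find the exact dimension of the remaining ambiguity after each round, for every $\tau$ and almost every quadratic instance. It is the same for all $\tau\ge3$. A passive eavesdropper identifies the objective by round $r_\star+1$ (Theorem 2).
4. We transfer both bounds to the perturbed algorithm of [1] in the small-noise limit (Theorem 3).

## II. Problem Formulation and Preliminaries

A network of $n\ge2$ agents minimizes $n^{-1}\sum_i f_i(x)$ over $x\in\mathbb R^d$, where $d\ge3$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu<L$. The stepsize satisfies $0<\alpha<1/L$.

**Assumption 2.** The matrix $W=[w_{il}]$ is symmetric and doubly stochastic, and its graph is connected.

### A. Algorithm and Attacker

Fix an integer $\tau\ge0$ and put $k_j:=j(\tau+1)-1$. Let $x^k,y^k,g^k$ stack the agents' states, trackers, and gradients $\nabla f_i(x_i^k)$. Starting from $x^0=0$ and $y^0=g^0$, the agents run
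$$x^{k+1}=W_kx^k-\alpha y^k,\qquad y^{k+1}=W_ky^k+g^{k+1}-g^k.\tag{1}$$
Here $W_k=W\otimes I_d$ if $k\in\{k_1,k_2,\dots\}$, and $W_k=I$ otherwise. The case $\tau=1$ is the deterministic recursion of [1].

In round $j$, agent $i$ transmits $x_i[j]:=x_i^{k_j}$ and $y_i[j]:=y_i^{k_j}$. The attacker knows $W,\alpha,\tau$ and observes the transcript $\mathcal M_r$ of all messages in the first $r$ rounds.

A *quadratic instance* has $f_i(x)=\frac12x^{\rm T}H_ix+b_i^{\rm T}x$, with $(H_i,b_i)$ in
$$\Theta:=\{(H,b):H=H^{\rm T},\ \mu I\prec H\prec LI,\ b\in\mathbb R^d\}.$$
"Almost every" refers to Lebesgue measure on $\Theta^n$. The target is agent 1. We often omit its index and write $\theta=(H,b)$.

**Definition 1.** The *consistent set* $\mathcal S_r$ consists of all $\theta'\in\Theta$ such that some instance with objective $\theta'$ at agent 1 produces $\mathcal M_r$.

Let $T(s):=s(s+1)/2$ for $s\ge0$, and $T(s):=0$ for $s<0$. The symmetric matrices that vanish on a subspace of codimension $s$ form a space of dimension $T(s)$. For $1\le r\le d+1$, define
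$$\kappa(r):=\max\big\{T\big(d+1-(\tau+1)r\big),\ (d+1-r)^2-T(d)\big\}.\tag{2}$$
This function is nonincreasing, and its first zero is the number $r_\star$ in the abstract.

### B. Generic Properties

The proofs use complex parameters, with transposes taken without conjugation. A property is *generic* on an irreducible variety if it holds on a nonempty Zariski-open set. Such a subset of a complex affine space contains almost every real point. We use three standard facts [10].

- **(F1)** A matrix with rational dependence on parameters attains its largest rank generically.
- **(F2)** Projections and Boolean combinations of constructible sets are constructible. A dense constructible subset of an irreducible variety contains a nonempty Zariski-open set.
- **(F3)** Consider a morphism between smooth irreducible varieties. Its fiber through a generic point has the dimension of the generic kernel of its differential. It is *dominant*, meaning that its image is dense, if and only if its differential is onto at some point.

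## III. Information Contained in the Transcript

For each agent, the attacker can compute $p_i[1]=c_i[1]=0$ and
$$p_i[j+1]=\sum_lw_{il}x_l[j]-\alpha y_i[j],\qquad c_i[j+1]=c_i[j]+\sum_lw_{il}y_l[j]-y_i[j].\tag{3}$$
The next lemma extends the recursive argument of [1].

**Lemma 1.** An instance produces $\mathcal M_r$ if and only if, for all $i$ and all $j\le r$:

- $\tau$ steps of $z\mapsto z-\alpha(\nabla f_i(z)+c_i[j])$ take $p_i[j]$ to $x_i[j]$;
- $\nabla f_i(x_i[j])=y_i[j]-c_i[j]$.

*Proof.* Local updates preserve $y_i^k-g_i^k$. Suppose that the instance reproduces the first $j-1$ rounds. By (1) and (3), agent $i$ starts its next local phase at $p_i[j]$, with $y_i-g_i=c_i[j]$. The two conditions then say exactly that it reproduces round $j$. Induction on $j$ completes the proof. ∎

For $\tau=1$, the first condition also reveals $\nabla f_i(p_i[j])$, which gives [1, Theorem 1]. That conclusion fails for every larger $\tau$.

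**Theorem 1.** Let $\tau\ge2$. There are two instances satisfying Assumptions 1 and 2 whose infinite transcripts agree and whose gradient trajectories at agent 1 differ.

*Proof.* Let $h=(\mu+L)/2$, let $e$ be a unit vector, and give every agent $f(x)=\frac h2\|x-e\|^2$. Every agent then follows $z^k=(1-(1-\alpha h)^k)e$.

Choose disjoint closed balls around $z^0$ and $z^1$ that contain no later iterate. Let $\chi_0,\chi_1$ be smooth functions supported in these balls and equal to one near the centers. Replace the objective of agent 1 by
$$f'(x)=f(x)+\eta\,e^{\rm T}x\,\big(\chi_0(x)-(1-\alpha h)\chi_1(x)\big).$$
For small $\eta>0$, Assumption 1 still holds.

The gradient at iteration 0 changes by $\eta e$, so the next state changes by $-\alpha\eta e$. The gradient at iteration 1 changes by $-\alpha h\eta e-(1-\alpha h)\eta e=-\eta e$. Both iterations are local, and $y_1^k=g_1^k$ until the first communication. Hence $x_1^2$, $y_1^2$, and all later states are unchanged. ∎

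For quadratic objectives, the hidden gradients are tied together by the Hessian. Define
$$Q(H):=(I-\alpha H)^{-1},\qquad\Phi(H):=Q(H)+\dots+Q(H)^\tau,$$
$$\mathcal X:=\operatorname{span}\{x[j]-x[1]:j\le r\},\qquad\mathcal Y:=\operatorname{span}\{y[j]:j\le r\}.$$

**Lemma 2.** A pair $(H',b')\in\Theta$ belongs to $\mathcal S_r$ if and only if
$$H'x[j]+b'=y[j]-c[j],\qquad\alpha\Phi(H')y[j]=p[j]-x[j],\qquad j\le r.\tag{4}$$
Equivalently, $b'=b+(H-H')x[1]$ and
$$(H'-H)\mathcal X=0,\qquad\big(\Phi(H')-\Phi(H)\big)\mathcal Y=0.\tag{5}$$

*Proof.* The first equation of (4) is the second condition of Lemma 1. Assume that it holds. A local update is invertible and multiplies the tracker by $I-\alpha H'$. Running $\tau$ updates backward from $x[j]$ therefore ends at $x[j]+\alpha\Phi(H')y[j]$. This proves (4). Subtracting the same equations for $(H,b)$ gives (5). ∎

Let $\mathcal F(H,\mathcal X,\mathcal Y)$ be the set of complex symmetric solutions $H'$ of (5) with $I-\alpha H'$ invertible. The solution space of the linearized equations is
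$$\mathcal K(H,\mathcal X,\mathcal Y):=\{E=E^{\rm T}:E\mathcal X=0,\ \mathrm d\Phi(H)[E]\,\mathcal Y=0\}.$$

## IV. Rank Analysis

In this section, $H,\mathcal X,\mathcal Y$ are independent variables. Section V accounts for the fact that the algorithm generates the subspaces.

### A. Two Maps of Maximal Rank

We use an incidence count familiar from phase retrieval [11], [12]. Let a linear map depend polynomially on a parameter in $\mathbb C^N$. Partition its nonzero inputs into finitely many constructible cones. Suppose that each input in a cone of dimension $s$ is annihilated only by a set of parameters of codimension at least $s$. Then the pairs consisting of a parameter and an annihilated line form a set of dimension at most $N-1$. Hence the map is generically injective. Applied to the transpose, the same count proves surjectivity.

Recall that the $a\times b$ matrices of rank $j$ have codimension $(a-j)(b-j)$.

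**Lemma 3.** Let $m\ge1$ and $r\ge2$. For generic $A,A'\in\mathbb C^{m\times(r-1)}$ and $B,B'\in\mathbb C^{m\times r}$, the map
$$E\mapsto A'^{\rm T}EB+A^{\rm T}EB'\tag{6}$$
on symmetric $m\times m$ matrices has rank $\min\{T(m),r(r-1)\}$.

*Proof.* Suppose first that $T(m)\le r(r-1)$. The symmetric matrices of rank $k\ge1$ form a cone of dimension $km-k(k-1)/2$. Fix such an $E$. Its image is $[A';A]^{\rm T}(E\oplus E)[B;B']$, where semicolons denote vertical stacking.

The matrix $(E\oplus E)[A';A]$ has rank $j$ in codimension $(2k-j)(r-1-j)$. Vanishing of the image then imposes $jr$ linear conditions on $(B,B')$. The total codimension is
$$2k(r-1)+j(j+1-2k),\qquad 0\le j\le\min\{2k,r-1\}.$$

- If $k\ge r-1$, the minimum occurs at $j=r-1$ and equals $r(r-1)\ge T(m)$.
- If $k\le r-2$, the minimum is $k(2r-1-k)$. This is at least the dimension of the cone when $2m+k+3\le4r$. The latter holds because $(2m+1)^2\le8r(r-1)+1<9r^2$.

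Thus (6) is generically injective.

Suppose next that $T(m)\ge r(r-1)$. A matrix $Y\in\mathbb C^{(r-1)\times r}$ annihilates the image exactly when $A'YB^{\rm T}+AYB'^{\rm T}$ is skew-symmetric. The matrices $Y$ of rank $k\ge1$ form a cone of dimension $k(2r-1-k)\le r(r-1)$.

Take a rank factorization $Y=Y_1Y_2^{\rm T}$. The condition says that $UV^{\rm T}$ is skew-symmetric, where $U=[A'Y_1\ \ AY_1]$ and $V=[BY_2\ \ B'Y_2]$ range over all $m\times2k$ matrices. The matrix $U$ has rank $j$ in codimension $(m-j)(2k-j)$. Skew-symmetry then imposes $jm-j(j-1)/2$ conditions on $V$. The total is $2km-2kj+T(j)$, which is smallest at $j=\min\{m,2k\}$.

- If $m\le2k$, the minimum is $T(m)\ge r(r-1)$.
- If $m\ge2k+1$, the minimum is $k(2m-2k+1)$, so we need $2m+2-k\ge2r$. The hypothesis gives $(2r-1)^2\le2m^2+2m+1\le\frac94(m+1)^2$. Hence $2r\le(3m+5)/2\le2m+2-k$.

Thus (6) is generically surjective. ∎

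**Lemma 4.** Let $k\ge1$. For generic $M_0,M_1\in\mathbb C^{k\times r}$ and a generic diagonal $\Lambda\in\mathbb C^{r\times r}$, the map $S\mapsto M_1S+M_0S\Lambda$ on skew-symmetric $r\times r$ matrices has rank $\min\{kr,r(r-1)/2\}$.

*Proof.* Assume first that $2k+1\le r$, and let $\Lambda$ range over all matrices. An annihilator of the image corresponds to $Y\in\mathbb C^{r\times k}$ such that $YM_1+\Lambda YM_0$ is symmetric. The matrices $Y$ of rank $j\ge1$ form a cone of dimension $j(r+k-j)$.

Fix such a $Y$. The matrices $\Lambda$ for which $[Y\ \ \Lambda Y]$ has rank $\rho\in[j,2j]$ have codimension $(r-\rho)(2j-\rho)$. Symmetry then imposes $\rho r-T(\rho)$ conditions on $(M_0,M_1)$. The total is
$$2jr-2j\rho+\tfrac12\rho(\rho-1)\ \ge\ j(2r-2j-1)\ \ge\ j(r+k-j),$$
where the last inequality uses $j+k\le r-1$. So the map is generically onto. A generic $\Lambda$ has the form $G\Lambda_0G^{-1}$ with $\Lambda_0$ diagonal. Replacing $S$ by $G^{\rm T}SG$ and $M_i$ by $M_iG^{-\rm T}$ gives a surjective example with $\Lambda_0$.

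If $r<2k+1$, take such an example of size $2k+1$, where the map is bijective. Restricting it to matrices supported on the leading $r\times r$ block gives an injective example of size $r$. Fact (F1) completes both cases. ∎

### B. Dimension of the Linearized Solution Space

**Lemma 5.** Let $\tau\ge2$ and $1\le r\le d$. For generic $H,\mathcal X,\mathcal Y$ with $\dim\mathcal X=r-1$ and $\dim\mathcal Y=r$, we have $\dim\mathcal K=\kappa(r)$. If $\tau\ge3$, this number equals $\max\{0,(d+1-r)^2-T(d)\}$.

*Proof.* *Step 1: lower bound.* The derivative $\mathrm d\Phi(H)[E]$ is a sum of terms $\alpha Q^aEQ^b$ with $1\le b\le\tau$. So $\mathcal K$ contains every symmetric $E$ that vanishes on $\mathcal X+Q\mathcal Y+\dots+Q^\tau\mathcal Y$. This gives the first term of (2).

The condition $E\mathcal X=0$ leaves $T(d-r+1)$ dimensions. Since $\mathrm d\Phi(H)[E]$ is symmetric, the other condition removes at most $T(d)-T(d-r)$ of them. The identity $T(s)+T(s-1)=s^2$ gives the second term.

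By (F1), it remains to find one triple with $\dim\mathcal K\le\kappa(r)$.

*Step 2: a diagonal model.* Use $Q$ as the variable in place of $H$. This replaces $E$ by $\alpha QEQ$ and $\mathcal X$ by $Q^{-1}\mathcal X$. At a diagonal $Q$, the derivative of $Q+\dots+Q^\tau$ multiplies entries by divided differences, by the Daleckii–Krein formula [13].

Take $Q=N\operatorname{diag}(z_1,\dots,z_d)$. After division by $N^{\tau-1}$, these multipliers converge as $N\to\infty$ to
$$D_{uv}=D(z_u,z_v),\qquad D(z,z'):=\sum_{a=0}^{\tau-1}z^az'^{\,\tau-1-a}.$$
Rank cannot drop under a small perturbation. It therefore suffices to bound, for one choice of $z\in\mathbb C^d$ and of the subspaces, the dimension of the symmetric solutions of
$$E\mathcal X=0,\qquad F\mathcal Y=0,\qquad F_{uv}:=D_{uv}E_{uv}.\tag{7}$$

Put $m:=d+1-2r$. If $m\le0$, choose all $z_u=1$ and $\mathcal X+\mathcal Y=\mathbb C^d$, which forces $E=0$. From now on let $m\ge1$, and note that
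$$(d+1-r)^2-T(d)=T(m)-r(r-1).\tag{8}$$

*Step 3: elimination.* Split the coordinates into three blocks of sizes $r-1$, $r$, and $m$. Let $s$ index the first block, $t$ the second, and $u,w$ the third. Let $\mathcal X$ and $\mathcal Y$ be the column spaces of $[I;0;A]$ and $[0;I;B]$. In block form, (7) reads
$$E_{a1}=-E_{a3}A,\qquad F_{a2}=-F_{a3}B,\qquad a=1,2,3.$$

Assume that the blocks $(2,2)$ and $(3,2)$ of $D$ have no zero entries. Then $E_{33}$ determines $E_{31}$ and $E_{32}$, and hence all of $E$. The block $(1,2)$ is determined twice:
$$E_{st}=\sum_{u,w}A_{us}E_{uw}B_{wt}\frac{D_{uw}}{D_{ut}},\qquad F_{st}=\sum_{u,w}A_{us}E_{uw}B_{wt}D_{sw}.$$
Since $F_{st}=D_{st}E_{st}$, the solutions of (7) embed in the kernel of the map
$$\mathcal N(E_{33})_{st}:=\sum_{u,w}A_{us}E_{uw}B_{wt}\,\frac{D_{st}D_{uw}-D_{sw}D_{ut}}{D_{ut}}.\tag{9}$$
For $r=1$, the bound $\dim\ker\mathcal N\le T(m)$ suffices by (8). Let $r\ge2$, and write $E$ for $E_{33}$.

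*Step 4: the case $\tau=2$.* The fraction in (9) equals $(z_s-z_u)(z_w-z_t)/(z_u+z_t)$. For generic $z$, absorb the two factors of the numerator into $A_{us}$ and $B_{wt}$. With $Z=\operatorname{diag}(z_u)$, column $t$ of $\mathcal N(E)$ becomes $A^{\rm T}(Z+z_tI)^{-1}EB_t$, where $B_t$ is column $t$ of $B$. If $m\le r-1$, choosing $A$ and $B$ of full row rank makes $\mathcal N$ injective.

Let $m\ge r$, and take $A$ and $B$ of full column rank. A matrix $Y$ annihilates the image exactly when $UB^{\rm T}$ is skew-symmetric, where $U$ has columns $(Z+z_tI)^{-1}AY_t$. This holds exactly when $U=BS$ for a skew-symmetric $S$.

Put $k=m-r+1$ and $\Lambda=\operatorname{diag}(z_t)$. Let $\Pi\in\mathbb C^{k\times m}$ have kernel equal to the range of $A$. The annihilator is then isomorphic to
$$\{S=-S^{\rm T}:(\Pi ZB)S+(\Pi B)S\Lambda=0\}.$$
If $\Pi,Z,B$ range over all matrices of their sizes, the map to $(\Pi ZB,\Pi B)$ is dominant. A change of basis in $\mathbb C^m$ diagonalizes a generic $Z$ without changing this pair. Lemma 4 therefore applies, and
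$$\begin{aligned}\dim\ker\mathcal N&=T(m)-r(r-1)+\max\{0,\tfrac12r(r-1)-kr\}\\&=\max\{T(m)-r(r-1),\,T(m-r)\}=\kappa(r).\end{aligned}$$

*Step 5: the case $\tau\ge3$.* Let $\psi(z)=1+z+\dots+z^{\tau-1}$. The polynomial $\psi-\tau$ has degree at least two and a simple root at $1$. It therefore has a root $\omega\notin\{0,1\}$. The identity $(z-1)\psi(z)=z^\tau-1$ and its derivative give $\psi'(\omega)=\tau(\tau-1)/\omega$.

At $z_s=0$, the numerator in (9) equals $(z_tz_w)^{\tau-1}[\psi(z_u/z_w)-\psi(z_u/z_t)]$. It vanishes at $(z_s,z_t,z_u,z_w)=(0,1,\omega,\omega)$. Its gradient in these four variables at that point is
$$\tau\omega^{\tau-2}\Big(\omega-1,\ (\tau-1)\omega,\ -\tfrac{\tau-1}2,\ -\tfrac{\tau-1}2\Big),$$
which has no zero entry. Also $D(1,1)=D(\omega,1)=\tau$, so Step 3 applies nearby.

Place the three blocks of $z$ at $0$, $1$, and $\omega$, and move each coordinate by an arbitrary multiple of $\varepsilon$. As $\varepsilon\to0$, the map $\mathcal N/\varepsilon$ converges to (6) with
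$$A'=ZA+A\Lambda_1,\qquad B'=ZB+B\Lambda_2,\tag{10}$$
where $Z,\Lambda_1,\Lambda_2$ are arbitrary diagonal matrices. Changes of basis in $\mathbb C^m$, $\mathbb C^{r-1}$, and $\mathbb C^r$ preserve the rank of (6). So we may use any diagonalizable $Z,\Lambda_1,\Lambda_2$.

For generic $A,B$, we claim that (10) produces every pair $(A',B')$ when $Z,\Lambda_1,\Lambda_2$ range over all matrices. An annihilator $(U_1,U_2)$ of these pairs satisfies
$$U_1A^{\rm T}+U_2B^{\rm T}=0,\qquad A^{\rm T}U_1=0,\qquad B^{\rm T}U_2=0.$$
If $[A\ B]$ has full column rank, the first equation gives $U_1=U_2=0$. Otherwise $[A\ B]$ has full row rank. The matrix $U_1A^{\rm T}=-U_2B^{\rm T}$ is annihilated on the left by both $A^{\rm T}$ and $B^{\rm T}$, so it is zero. Since $A$ has full row or column rank, $U_1A^{\rm T}=0$ and $A^{\rm T}U_1=0$ imply $U_1=0$. Likewise $U_2=0$, and the claim follows.

By Lemma 3 and (F1), a generic choice in (10) has maximal rank, and such a choice is diagonalizable. For small $\varepsilon\ne0$, we obtain
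$$\dim\ker\mathcal N\le\max\{0,T(m)-r(r-1)\}\le\kappa(r).$$
Together with Step 1 and (8), this proves both assertions. ∎

## V. Reconstruction Threshold

### A. Excitation by a Single Neighbor

A passive attacker cannot choose $\mathcal X$ and $\mathcal Y$. They are produced by the network, with feedback from the target. We show that one neighbor is enough to put them in general position. Let $\mathrm{Gr}(s,d)$ denote the Grassmannian of $s$-dimensional subspaces of $\mathbb C^d$.

**Lemma 6.** Let $\tau\ge2$ and $1\le r\le d$. The map from complex quadratic instances to $(H_1,\mathcal X,\mathcal Y)$ is a dominant rational map to $\mathrm{Sym}_d(\mathbb C)\times\mathrm{Gr}(r-1,d)\times\mathrm{Gr}(r,d)$.

*Proof.* The messages are polynomials in the instance. Relabel the agents so that $w_{12}\ne0$. For every $l\ne2$, fix $H_l=hI$, where $1-\alpha h$ is a primitive $\tau$th root of unity. The $\tau$ local displacements of such an agent sum to zero, so
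$$x_l[j]=p_l[j],\qquad y_l[j]=hp_l[j]+b_l+c_l[j].\tag{11}$$
In particular, $x_1[1]=0$ and $y_1[1]=b_1$.

Consider first the scalar problem with $H_2=t$, $b_2=1$, and all other $b_l=0$. We claim that $x_2[j]$ and $y_2[j]$ have degrees exactly $k_j-1$ and $k_j$ in $t$. We also claim that all other messages of round $j$ have degree at most $k_{j-1}$, and are zero for $j=1$.

The case $j=1$ is immediate. Suppose that the claims hold through round $j$. Then all $p_l[j+1]$ and $c_l[j+1]$ have degree at most $k_j$, and $p_2[j+1]$ has degree exactly $k_j$. The tracker $tp_2[j+1]+1+c_2[j+1]$ has degree $k_j+1$, and each local update multiplies it by $1-\alpha t$. This and (11) complete the induction.

By (3), (11), and $w_{12}\ne0$, it follows that
$$\deg x_1[j+1]=k_j-1,\qquad\deg y_1[j+1]=k_j.\tag{12}$$

Now take real subspaces $\mathcal X^\circ,\mathcal Y^\circ$ of dimensions $r-1$ and $r$. Their principal vectors [14] give orthonormal bases $u_1,\dots,u_{r-1}$ and $v_0,\dots,v_{r-1}$ with $u_i^{\rm T}v_j=0$ for $i\ne j$. For a dense set of pairs, all $u_j^{\rm T}v_j$ are positive. The spaces $\mathcal P_j=\operatorname{span}\{u_j,v_j\}$ are orthogonal to each other and to $v_0$. On $\mathcal P_j$, the operator
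$$G_j=I-u_ju_j^{\rm T}+\frac{v_jv_j^{\rm T}}{u_j^{\rm T}v_j}$$
is positive definite and maps $u_j$ to $v_j$.

For large $N$, let $H_2$ equal $N^{2k_j}G_j$ on each $\mathcal P_j$ and zero on the orthogonal complement of these spaces. Set
$$b_1=N^{-1}v_0,\qquad b_2=\sum_{j=1}^{r-1}N^{-k_j^2}G_j^{1-k_j}u_j,\qquad b_l=0\quad(l>2).$$
If $\pi$ is a polynomial of degree $e$ with leading coefficient $\pi_e$, the component of $\pi(H_2)b_2$ in $\mathcal P_l$ is
$$N^{e^2-(e-k_l)^2}\big(\pi_eG_l^{e+1-k_l}u_l+o(1)\big).$$
For $e\in\{k_j-1,k_j\}$, the exponent has its unique maximum at $l=j$, because the $k_l$ are at least three apart. This maximum is nonnegative, while the contribution of $b_1$ to any message is $O(N^{-1})$.

By (12), the lines through $x_1[j+1]$ and $y_1[j+1]$ converge to those through $u_j$ and $v_j$. Hence $(\mathcal X,\mathcal Y)\to(\mathcal X^\circ,\mathcal Y^\circ)$.

These real pairs are Zariski dense. So the map to $(\mathcal X,\mathcal Y)$ is dominant even with $H_1=hI$ fixed, and by (F3) its differential is onto at some point. Allowing $H_1$ to vary makes the differential of the full map onto at that point. ∎

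### B. Exact Dimension of the Consistent Set

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $d\ge3$, and $\tau\ge0$. For almost every quadratic instance:

1. The semialgebraic set $\mathcal S_r$ has dimension $\kappa(r)$ for $1\le r\le d+1$. In particular, it contains a continuum if $r<r_\star$ and is finite if $r=r_\star$.
2. $\mathcal S_{r_\star+1}=\{\theta\}$. If $\tau\le1$, then already $\mathcal S_{r_\star}=\{\theta\}$.

*Proof.* Suppose first that $\tau\le1$. For $\tau=0$, the second equation of (5) is vacuous. For $\tau=1$, it is equivalent to $(H'-H)Q\mathcal Y=0$, and $\alpha Qy[j]=p[j]-x[j]$. In both cases, (5) says that $H'-H$ vanishes on the span of $x_1^1,\dots,x_1^{k_r}$. The same condition on $E$ defines $\mathcal K$.

If all agents share $(H,b)$, they run gradient descent, and this span is $\operatorname{span}\{b,Hb,\dots,H^{k_r-1}b\}$. It has dimension $\min\{k_r,d\}$ when $b$ is a cyclic vector of $H$. By (F1), this is its dimension for almost every instance. Thus $\dim\mathcal S_r=T(d-k_r)$, with uniqueness once $k_r\ge d$. This dimension equals $\kappa(r)$, by (8) when $2r\le d$ and by $(d+1)^2/4\le T(d)$ otherwise.

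Now let $\tau\ge2$ and $r\le d$. Apply (F3) to the map $(H,A,B)\mapsto(A,B,HA,\Phi(H)B)$, where $A$ and $B$ are bases of $\mathcal X$ and $\mathcal Y$. With Lemma 5, it gives
$$\dim\mathcal F=\dim\mathcal K=\kappa(r)$$
for generic triples. By Lemma 6, the same holds for almost every real instance. Hence $\dim\mathcal S_r\le\kappa(r)$.

At such an instance, the Jacobian of (5) has its largest possible rank, so its rank is constant near $H$. By the constant rank theorem, the real solutions near $H$ form a manifold of dimension $\kappa(r)$. Since $\Theta$ is open, $\dim\mathcal S_r=\kappa(r)$.

For uniqueness, note that $r_\star+1\le\lceil(d+1)/2\rceil+1\le d$. Consider triples whose subspaces have dimensions $r_\star$ and $r_\star+1$. Those with $\mathcal F=\{H\}$ form a constructible set, and we show that it is dense.

Given any such triple, set aside one basis vector of each subspace. Perturb the remaining data so that their solution set is finite, which is possible because $\kappa(r_\star)=0$. Then perturb the vector set aside from $\mathcal X$ so that it avoids $\ker(H'-H)$ for each of the finitely many solutions $H'\ne H$. The resulting triple has $\mathcal F=\{H\}$.

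By (F2) and Lemma 6, $\mathcal F=\{H\}$ after $r_\star+1$ rounds for almost every instance. This proves part 2 and the remaining case $r=d+1$ of part 1. ∎

### C. Interpretation

Theorem 2 applies to every agent. An attacker who knows that the instance is quadratic can therefore identify almost every instance by round $r_\star+1$. Simulating (1) then gives all hidden states and gradients, past and future.

Without local updates, $d+1$ rounds are necessary and sufficient. For every $\tau$, the inequality $T(d)<(d+1)^2/2$ gives
$$r_\star>\frac{d+1}{2+\sqrt2},\qquad\text{and moreover}\qquad r_\star=\frac{d}{\min\{\tau+1,\,2+\sqrt2\}}+O(1).$$
For large $d$ and $\tau\le2$, the threshold is set by the number of gradients evaluated. For $\tau\ge3$, it is set by the number of independent entries in the messages. Symmetry of $H$ and $\Phi(H)$ makes about $r^2$ of the $2rd$ entries redundant, which produces the irrational constant.

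The table lists $r_\star$ as computed from its formula. The simulations in [1] use $d=10$.

| $d$ | $\tau=0$ | $\tau=1$ | $\tau=2$ | every $\tau\ge3$ |
|---|---|---|---|---|
| 10 | 11 | 6 | 4 | 4 |
| 100 | 101 | 51 | 34 | 30 |
| 1000 | 1001 | 501 | 334 | 294 |

## VI. Effect of Privacy Perturbations

Consider [1, Algorithm 1] with $\tau$ local updates. Each agent adds noise to its two messages, and the mixing step of (1) uses the perturbed messages. Write the stacked perturbations of the first $r$ rounds as $\eta\xi$. Here $\xi$ has independent Laplace coordinates with fixed positive scales, and $\eta>0$ is the noise level.

**Theorem 3.** Under the hypotheses of Theorem 2, the following hold for almost every quadratic instance.

1. If $r\ge r_\star+1$, the least-squares solution $\hat\theta$ of (4) over the closure $\overline\Theta$, computed from the perturbed transcript, satisfies $\mathbb E\|\hat\theta-\theta\|\le C\eta$ for all $\eta>0$.
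2. If $r<r_\star$, there are $\theta'\in\Theta$ and $c>0$ such that every estimator satisfies
$$\mathbb E_\theta\|\hat\theta-\theta\|+\mathbb E_{\theta'}\|\hat\theta-\theta'\|\ge c\qquad\text{for all }\eta>0,$$
where the other agents' objectives are held fixed.

The constants depend on the instance but not on $\eta$.

*Proof.* The recursion is affine and causal. So the perturbed transcript is $\widetilde{\mathcal M}=\mathcal M_r+\eta G_\theta\xi$, where $G_\theta$ is block lower triangular with identity diagonal blocks.

For part 1, let $R(\theta',\mathcal M)$ be the residual of (4). It is Lipschitz in $\mathcal M$, with a constant $C_1$ that is uniform over $\overline\Theta$. By the proof of Theorem 2, $R(\cdot,\mathcal M_r)$ vanishes on $\overline\Theta$ only at $\theta$, where its differential is injective. Moreover, $H'$ ranges over a compact set and the residual grows linearly in $b'$. Thus $\|R(\theta',\mathcal M_r)\|\ge c_1\|\theta'-\theta\|$ for some $c_1>0$. Minimality of $\hat\theta$ gives
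$$c_1\|\hat\theta-\theta\|\le\|R(\theta,\widetilde{\mathcal M})\|+C_1\eta\|G_\theta\xi\|\le2C_1\eta\|G_\theta\xi\|.$$
Taking expectations proves part 1.

For part 2, we use Le Cam's two-point argument. Choose $\theta'\in\mathcal S_r\setminus\{\theta\}$. Under the two instances, $(\widetilde{\mathcal M}-\mathcal M_r)/\eta$ has everywhere positive densities $\varphi$ and $\varphi'$, which do not depend on $\eta$. By the triangle inequality, the sum of the two risks is at least $\|\theta-\theta'\|\int\min\{\varphi,\varphi'\}>0$. ∎

## VII. Conclusions

For general objectives, the trajectory reconstruction of [1] does not extend beyond one local update. For almost every quadratic instance, it extends to any number of local updates, and (2) gives the exact dimension of the ambiguity after each round. Local updates shorten the time to reconstruction by a factor less than $2+\sqrt2$, and three of them attain this factor as $d\to\infty$.

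For $\tau\ge2$, we have not determined whether uniqueness first occurs at round $r_\star$ or $r_\star+1$. We also leave open the computational cost of solving (4) near the threshold and the size of the constant $C$ in Theorem 3.
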